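\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Finding the limit points of the iterative scaling procedure for real data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\vphi}{\varphi}
\begin{document}
\maketitle

\begin{abstract}
The iterative scaling procedure (ISP) has at most two limit points, and Aas showed how to find their block structure. For a dense $n\times n$ matrix with real row and column sums, the best earlier bound for this task is cubic in $n$. We reduce it to $n^{\omega+o(1)}$, where $\omega<2.38$ is the exponent of matrix multiplication. The cost drops to almost linear in the number of nonzero entries if the ISP converges, or if the prescribed sums are within polynomial factors of each other. None of the bounds depends on the precision of the data.
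\end{abstract}

\section*{Introduction}

Fix a nonnegative $m\times n$ matrix $A$ without zero rows or columns, and positive reals $r_1,\dots,r_m$, $c_1,\dots,c_n$. The {\it iterative scaling procedure} (ISP) alternately rescales the rows to have sums $r_i$ and the columns to have sums $c_j$. The row adjusted iterates tend to a matrix $B$, and the column adjusted ones to a matrix $C$ with the same support \cite{GR}. The connected components $(I,J)$ of this support are called {\it blocks}, and together they form the {\it decomposition}. The {\it quotient} of a block is $r(I)/c(J)$, where $r(I)=\sum_{i\in I}r_i$ and likewise for other vectors.

Aas \cite{Aas} gave a polynomial algorithm for the decomposition. Once it is known, $B$ and $C$ are obtained by running the ISP on each block, where it converges after $r$ is rescaled. See \cite{BL,BV} for related descriptions. Hayashi, Hirai and Sakabe \cite{HHS} identified the task as a parametric flow problem. Write $E$ for the number of nonzero entries of $A$, which are given as a list. The best earlier bounds known to us are these.
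\begin{itemize}
\item For integer sums, convex cost flow \cite{CKLPPS} takes time $E^{1+o(1)}$ times a power of the number of digits \cite{HQC,CX}.
\item For real sums, parametric flow takes $O((m+n)E\log((m+n)^2/E))$ operations \cite{GGT}. This is cubic for dense square matrices.
\item For real sums, deciding whether $B=C$ takes $O((m+n)E)$ operations \cite{Orlin}, or $(m+n)^{\omega+o(1)}$ operations \cite{DOSV}.
\end{itemize}
An {\it operation} is an arithmetic operation or comparison on reals, or an ordinary word operation. Let $\sigma$ be the number of distinct quotients, and let $\rho$ be the largest of the ratios $r_i/r_{i'}$ and $c_j/c_{j'}$.

\begin{theorem}
For arbitrary real data, the decomposition can be found deterministically within each of the following numbers of operations:
$$\text{(a) }\ E^{1+o(1)}\sigma,\qquad \text{(b) }\ E^{1+o(1)}\log(2\rho),\qquad \text{(c) }\ (m+n)^{\omega+o(1)}.$$
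Moreover, $E^{1+o(1)}$ operations suffice to decide whether $B=C$, and to find the decomposition if so.
\end{theorem}

The main step is Proposition \ref{core}, which solves the maximum closure problem with real weights in almost linear time. It uses the dynamic cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg \cite{CKLMP} as a black box. Their algorithm for incremental strong components already combines a barrier method with contraction of arcs of large flow. Contracting such arcs, skipping idle scales, and replacing light nodes by reachability arcs are ideas found in \cite{Orlin,DOSV}. What we add is a way to carry one barrier function through all scales of the data, and a rule for choosing the thresholds at which to cut.

\section*{An example}

Let $0<\e'\ll\e\ll1$. The data on the left have the limit point on the right.
$$\begin{array}{c|ccc}
 &1&1&1\\ \hline
1+\e&1&0&0\\
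1-\e'&1&1&0\\
1+\e'&1&1&1
\end{array}
\qquad\qquad
B=\begin{pmatrix}1+\e&0&0\\0&1-\e'&0\\0&\e'&1\end{pmatrix}$$
There are two blocks, with quotients $1+\e$ and $1$. If the sign of $\e'$ is changed there are three, so no fixed number of digits determines the answer.

Give row $i$ the weight $r_i$ and column $j$ the weight $-c_j$. A rough computation shows that row $i$ belongs with column $i$. Merging them leaves the weights $\e,-\e',\e'$, and we may pass directly to the scale $\e$, and later to $\e'$. A large instance can have about $n$ such scales. The difficulty is to avoid reading the whole matrix at each of them.

\section*{Limit points}

Let $N(I)$ be the set of columns having a nonzero entry of $A$ in a row of $I$. We use the following results from \cite{Aas}.

\begin{lemma}[Aas]\label{aas}
On a block with quotient $t$ we have $B=tC$. If $a_{ij}>0$, the quotient of the block of row $i$ is at most that of the block of column $j$. The union of the blocks with quotient $t$ is divided into its blocks by the following rule: as long as some part $(I,J)$ has a nonempty $I'\subsetneq I$ with $r(I')=t\,c(N(I')\cap J)$, split off $(I',N(I')\cap J)$. Setting the entries of $A$ outside the blocks to zero changes neither $B$ nor $C$.
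\end{lemma}

In a directed graph, a set of nodes is {\it closed} if no arc leaves it. A {\it flow} is any real vector $x$ on the arcs. We write $\partial x(v)$ for outflow minus inflow at $v$, and call $x$ a {\it circulation} if $\partial x=0$.

Given weights $w_v>0$ and values $y_v$, the {\it regression} is the vector $z$ minimizing $\sum w_v(z_v-y_v)^2$ subject to $z_u\le z_v$ for all arcs $u\to v$. By Lagrange duality, a vector $z$ satisfying the constraints is the regression if and only if there is a flow $x$ with
\begin{equation}\label{kkt}
x\ge0,\qquad x_{uv}=0\text{ whenever }z_u<z_v,\qquad \partial x(v)=w_v(y_v-z_v).
\end{equation}
Put $b^\theta_v=w_v(y_v-\theta)$. Then
\begin{equation}\label{level}
b^\theta(U)=\partial x(U)+\sum_{v\in U}w_v(z_v-\theta).
\end{equation}
Here $\partial x(U)\le0$ for closed $U$, with equality for upper level sets of $z$. This gives the well-known fact (see \cite{HQ}) that $\{z>\theta\}$ and $\{z\ge\theta\}$ are the smallest and the largest closed set maximizing $b^\theta$.

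Now take the rows and columns as nodes, with an arc $i\to j$ when $a_{ij}>0$. Let $(w,y)=(r_i,1)$ at row $i$ and $(w,y)=(c_j,0)$ at column $j$.

\begin{lemma}\label{translate}
The regression equals $t/(1+t)$ on each block with quotient $t$. In the graph induced on a level set $\{z=\theta\}$, two nodes lie in the same block if and only if no closed set maximizing $b^\theta$ separates them.
\end{lemma}
\begin{proof}
The proposed $z$ satisfies the constraints by Lemma \ref{aas}. The flow equal to $B/(1+t)$ on each block with quotient $t$ satisfies (\ref{kkt}).

On a level set we have $b^\theta(I\cup J)=(1-\theta)(r(I)-tc(J))$, and the maximum over closed sets is $0$. So the maximizers are exactly the sets along which Lemma \ref{aas} splits, together with the two trivial ones. They are closed under union and intersection. Hence, after a split, the maximizers of either part are the intersections of that part with the old maximizers. The claim follows by induction.
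\end{proof}

We also need to know how much the regression changes when some nodes are ignored.

\begin{lemma}\label{ignore}
Let $X$ be a nonempty set of nodes. Let $\tilde z$ be the regression on $X$, with an arc $u\to v$ whenever the whole graph has a path from $u$ to $v$. Then for $v\in X$,
$$w_v|z_v-\tilde z_v|\le\sum_{u\notin X}w_u|y_u-z_u|.$$
\end{lemma}
\begin{proof}
Extend $\tilde z$ to each node $u$ as its maximum over the nodes of $X$ that reach $u$, or as $\min\tilde z$ if there are none. The extension satisfies all constraints. Expanding arcs into paths gives a flow $\tilde x$ as in (\ref{kkt}), except that $\partial\tilde x=0$ outside $X$.

Let $D=\{z>\tilde z\}$. Along an arc leaving $D$, $\tilde z$ increases strictly, and along an arc entering $D$, $z$ does. Thus $\partial x(D)\ge0\ge\partial\tilde x(D)$, which yields
$$\sum_{v\in D\cap X}w_v(z_v-\tilde z_v)\le\sum_{u\in D\setminus X}w_u(y_u-z_u).$$
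The set $\{z<\tilde z\}$ is treated symmetrically.
\end{proof}

\section*{Short flows}

In this section and the next, graphs have $O(M)$ nodes and arcs, and $M$ exceeds a large absolute constant. Given arc lengths $l_e>0$, put $\|h\|=\sum_e l_e|h_e|$.

The next lemma is the min-ratio cycle solver of \cite{CKLMP}. It consists of their fully dynamic approximate min-ratio cycle structure, together with the dynamic trees that store the flow and report its changes.

\begin{lemma}[\cite{CKLMP}]\label{solver}
For some $\gamma=M^{o(1)}$, $\gamma\ge2$, there is a deterministic data structure, the {\it solver}, with parameters $q,u>0$. It holds a graph with lengths $l_e$ and gradients $g_e$, and an implicit flow $a$, initially zero. The numbers $q^{\pm1},u^{\pm1},l_e^{\pm1},|g_e|$ must be at most $M^{O(1)}$. Initialization costs $\gamma M$, and each of the following has amortized cost $\gamma$.
\begin{itemize}
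\item {\it Update} an arc: insert it, delete it, or change its length and gradient.
\item Read an entry of $a$.
\item Make a {\it step}. This either certifies that $g\cdot\Delta\ge-q\|\Delta\|$ for all circulations $\Delta$, or adds to $a$ a circulation with $\|\Delta\|\le u$ and $g\cdot\Delta\le-qu/\gamma$.
\end{itemize}
The solver also keeps an explicit vector $\bar a$ with $l_e|a_e-\bar a_e|\le u/4$. A step changes at most $\gamma$ entries of $\bar a$, amortized, and an update of $e$ resets $\bar a_e$ to $a_e$.
\end{lemma}

Only the magnitudes of the numbers matter here. One can round them to $O(\log M)$ digits and run the solver with $q/2$, losing a constant factor in $\gamma$.

Suppose now that the graph has a {\it root}, that every other node has an arc to the root, and that $1/(2M^3)\le l_e\le1$. We record $\partial h$ only away from the root. Let $\|\xi\|_*$ be the least value of $\|h\|$ with $\partial h=\xi$. Then
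$$\|\xi\|_1/(4M^3)\le\|\xi\|_*\le\|\xi\|_1.$$
The upper bound comes from sending $\xi$ {\it directly}, along the arcs to the root.

\begin{lemma}\label{router}
There is $\Gamma=M^{o(1)}$, $\Gamma\ge2$, such that for each $\eta\in[1/M,1]$ we have the following deterministic data structure, the {\it router}. It holds an implicit flow $a$ and an explicit $\bar a$ with $l_e|a_e-\bar a_e|\le\eta$. Given $\xi$ with $k$ nonzero entries and $\|\xi\|_1\le M^{10}$, it adds to $a$ a flow $h$ with
$$\partial h=\xi,\qquad\|h\|\le\Gamma\|\xi\|_*+M^{-20},$$
at amortized cost $M^{o(1)}(k+\|\xi\|_*/\eta)$. Initialization costs $M^{1+o(1)}$. Updating an arc, and reading an entry of $a$ or of the latest $h$, have amortized cost $M^{o(1)}$.
\end{lemma}
\begin{proof}
If $\|\xi\|_1\le M^{-20}$, send $\xi$ directly. For the other cases, keep a solver with $q=1$ and zero gradients for each $u=\eta2^{-i}\ge M^{-30}$, $i\ge0$. Let $a$ be the sum of their flows and of an explicit flow, which records what is sent directly. Define $\bar a$ correspondingly. Put $J=\lceil\exp\sqrt{\log M\log\gamma}\rceil$.

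Assume first that we know a bound $D\ge\|\xi\|_*$. If $\|\xi\|_1\le D$, send $\xi$ directly. Otherwise perform the following {\it round}, which uses a quadratic potential in the manner of \cite{AL}. Set
$$R=D/\|\xi\|_1,\qquad\chi=2JD/\|\xi\|_2^2.$$
Take the solver with the largest $u\le D/(2\gamma Jk)$. Since $\|\xi\|_1^2\le k\|\xi\|_2^2$, we have $\chi u/R^2\le1/\gamma$.

Insert a temporary arc of length $R$ from each node in the support of $\xi$ to the root, and let $\zeta$ be the flow on these arcs. Give them the gradients $\chi\zeta_v$, evaluated using $\bar a$. The error in a gradient is at most $\chi u/(4R)\le R/(4\gamma)$. Now do the following $J$ times: add $\xi/J$ to $\zeta$, and make steps until the solver certifies.

Consider $\Psi=\frac\chi2\|\zeta\|_2^2$. A step that adds a circulation changes $\Psi$ by at most
$$-\frac u\gamma+\frac u{4\gamma}+\frac{\chi u^2}{2R^2}\le-\frac u{4\gamma}.$$
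When the solver certifies, apply the certificate to the circulation made of a shortest flow for $\xi$ and of $-\xi$ on the temporary arcs. Its length is at most $2D$. Allowing for the gradient error, we get $\chi\zeta\cdot\xi\le3D$, and this also holds at the start. Hence each addition of $\xi/J$ raises $\Psi$ by at most $3D/J+D/J$.

It follows that at most $16\gamma D/u$ circulations are added, of total length at most $16\gamma D$. At the end
$$\|\zeta\|_2\le2\|\xi\|_2/\sqrt J,\qquad\|\zeta\|_*\le17\gamma D.$$
Delete the temporary arcs, and repeat with $\zeta$ and $17\gamma D$ in place of $\xi$ and $D$. After $O(\log M/\log J)$ rounds the remainder is sent directly. In terms of the original $D$, the total length is at most $\Gamma_0D$, where $\Gamma_0=(17\gamma)^{O(\log M/\log J)}=M^{o(1)}$. The cost is $M^{o(1)}(k+D/\eta)$.

To find a bound, try $D=2^i\|\xi\|_1/(4M^3)$ for $i=0,1,\dots$ on a spare family of solvers. Abandon a trial if a round adds too many circulations or fails to shrink the $2$-norm as stated. The first successful trial has $D\le2\|\xi\|_*$, and it proves that $\|\xi\|_*\le\Gamma_0D$. Use the bound $\Gamma_0D$ for the actual run. This gives $\Gamma=2\Gamma_0^2$.

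Finally, keep a second copy of the whole structure, which replays all operations up to the start of the latest call. An entry of $h$ is the difference between the entries of $a$ in the two copies.
\end{proof}

\section*{The first cut}

\begin{proposition}\label{core}
Consider a directed graph on a set $V$ with at most $M-2|V|$ arcs, a real vector $b$ on $V$, and a number $F\ge0$. Call a closed set $U$ {\it good} if $b(U)$ is within $F$ of the maximum over closed sets. With $M^{1+o(1)}$ operations one can partition $V$ into two possibly empty sets $S,T$ and a number of {\it classes}, such that
\begin{itemize}
\item[(i)] every good set contains $S$, avoids $T$, and splits no class;
\item[(ii)] $|b(X)|\le M^5F$ for every class $X$.
\end{itemize}
\end{proposition}

The proof takes up this section. Add two nodes $s,t$, with arcs $t\to v\to s$ for all $v\in V$. We count $s$ as a member of $S$ and of every good set, and $t$ as a member of $T$. Initially $S=\{s\}$, $T=\{t\}$, and the classes are singletons.

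The {\it working graph} is obtained by shrinking each class to a node, shrinking $S\cup T$ to the root, and deleting loops. Node vectors such as $b$ are summed over classes, and flows are restricted to the remaining arcs. This commutes with $\partial$. To {\it contract} an arc of the working graph is to unite the two parts of the partition that contain its ends.

For a set $X$ of original nodes and an arc $e$ from $u$ to $v$, put $\pi^X_e=\frac12(1_X(v)-1_X(u))$. For a good set $U$ and a flow $f$ on the working graph, define
$$\ell(\alpha)=\frac1{\max(\alpha,1)},\qquad\vphi(\alpha)=\int_\alpha^{2M^3}\ell,\qquad\Phi_U(f)=\sum_e\bigl(\pi^U_ef_e+\vphi(f_e)\bigr).$$
The function $\vphi$ is convex. If $f_e\le2M^3$, the term of $e$ is nonnegative. If in addition $f_e<0$ or $e$ enters $U$, the term is at least $|f_e|/2$.

While (i) holds, any two sets $X,X'$ among $S$ and the good sets satisfy
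\begin{equation}\label{change}
(\pi^X-\pi^{X'})\cdot f=\tfrac12\bigl(\partial f(X'\setminus S)-\partial f(X\setminus S)\bigr).
\end{equation}

For the analysis only, take $z$ and $x$ as in (\ref{kkt}) with $w=1$ and $y=b$. Extend $x$ by $\max(z_v,0)$ on $v\to s$ and by $\max(-z_v,0)$ on $t\to v$. Then $x\ge0$, $\partial x=b$, and $x$ vanishes on the arcs entering the maximizer $U_0=\{z>0\}\cup\{s\}$. Write $\Phi=\Phi_{U_0}$ and $\|\Delta\|_f=\sum\ell(f_e)|\Delta_e|$. For every $f$ we have
$$\nabla\Phi(f)\cdot x=-\|x\|_f.$$
For a parameter $\kappa\le\frac12$, call $f$ {\it central} if $\nabla\Phi(f)\cdot\Delta\ge-\kappa\|\Delta\|_f$ for all circulations $\Delta$.

\begin{lemma}\label{central}
Let $f$ be central, $\delta\ge0$ and $\|\partial\Delta-\delta b\|_1\le\e$. Then
\begin{align}
\nabla\Phi(f)\cdot\Delta&\le-\tfrac12\delta\|x\|_f+\kappa\|\Delta\|_f+2\e,\label{fwd}\\
\tfrac12\delta\|x\|_f&\le\Phi(f-\Delta)-\Phi(f)+\kappa\sum_e|\vphi(f_e-\Delta_e)-\vphi(f_e)|+2\e.\label{bwd}
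\end{align}
\end{lemma}
\begin{proof}
Let $x'$ send $\partial\Delta-\delta b$ directly. Apply centrality to the circulation $\delta x+x'-\Delta$. As $\ell\le1$ and the entries of $\nabla\Phi$ lie in $[-1,1]$, this gives (\ref{fwd}).

By convexity, $D_e=\vphi(f_e-\Delta_e)-\vphi(f_e)-\ell(f_e)\Delta_e$ is nonnegative. We have
$$\Phi(f-\Delta)-\Phi(f)=-\nabla\Phi(f)\cdot\Delta+\sum_eD_e,$$
and $\ell(f_e)|\Delta_e|\le D_e+|\vphi(f_e-\Delta_e)-\vphi(f_e)|$. So (\ref{bwd}) follows from (\ref{fwd}).
\end{proof}

We will keep a central flow with $\partial f$ close to $\lambda b$ while $\lambda$ grows. By (\ref{fwd}), a short flow for $b$ is a safe direction in which to move. We maintain such a flow as a sum $h_0+\dots+h_d$, where each term repairs the earlier ones and is renewed more often. Inequality (\ref{bwd}) will pay for the renewals.

\medskip\noindent{\bf The procedure.} Put
$$K=\lceil\exp\sqrt{\log M\log\Gamma}\rceil,\qquad d=\lceil7\log M/\log K\rceil,\qquad\tau_j=K^{-j},$$
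$$L=9(1+\Gamma)^{d+1},\qquad\kappa=\frac1{52\gamma L},\qquad\nu=\frac\kappa{8\gamma},\qquad\eta=\frac\nu{4(d+2)}.$$
Then $M^7\le K^d\le M^8$, while $K$, $d$, $L$ and $1/\eta$ are $M^{o(1)}$.

Start with $f=0$ and $\lambda=0$. Each arc has a stored value $\bar f_e$, initially $0$, and the length $l_e=\ell(\bar f_e)$. The norms $\|\cdot\|$ and $\|\cdot\|_*$ refer to these lengths. We use one solver, with $g=\pi^S-l$, $q=\kappa/2$ and $u=\eta$. We also use routers numbered $0,\dots,d$.

To {\it refresh} an arc $e$ is to set $\bar f_e=f_e$, update $e$ in all $d+2$ structures, and set the entry at $e$ of every $h_j$ to zero. An arc is {\it due} if $l_e|\bar a_e-a^0_e|>2\eta$ in one of the structures, where $a_e^0$ is the value of $a_e$ at the last refresh.

In a contraction, we move the arcs of the class that joins the root. If two classes are united, we move the arcs of the one with fewer original arc ends. Every arc that is moved or deleted is refreshed. This causes $O(M\log M)$ refreshes in all.

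The procedure runs in {\it epochs}. Before each epoch, stop if $b=0$ on the working graph. Otherwise replace $\lambda$ by $\max(\lambda,M^{-20}/\|b\|_\infty)$, and stop if $\lambda F\ge1$. If we go on, put $\lambda_0=\lambda$, and let $\hat b$ be $\lambda_0b$ with its entries rounded towards zero to multiples of $M^{-20}$.

The epoch consists of {\it ticks} $i=0,\dots,K^d-1$. We call $i$ a {\it $j$-tick} if $K^{d-j}$ divides $i$. Each tick has three parts.
\begin{enumerate}
\item Repeat the following until the solver certifies. Contract arcs with $\bar f_e\ge M^3$ while there are any. Make a step, add its circulation (if any) to $f$, and refresh the due arcs.
\item Discard $h_j$ for all $j$ such that this is a $j$-tick. Then treat these $j$ in increasing order. Give router $j$ the vector $\tau_j\xi_j$, where
$$\xi_j=\hat b-\partial(h_0+\dots+h_{j-1}),$$
and let $\tau_jh_j$ be its output. If $\xi_j=0$, simply put $h_j=0$. If $j<d$, refresh the due arcs before going on to $j+1$.
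\item Add $\tau_d(h_0+\dots+h_d)$ to $f$, add $\tau_d\lambda_0$ to $\lambda$, and refresh the due arcs.
\end{enumerate}
In part 3 we have $\partial(h_0+\dots+h_d)=\hat b$ exactly. An epoch doubles $\lambda$.

Let $Q$ be $\eta$ times the number of circulations added so far in part 1. Let $P_j$ be the sum of the lengths of the outputs of router $j$ so far, each measured when it was produced, and let $P=\sum P_j$. Between two renewals $\|h_j\|$ cannot increase, because an entry is set to zero whenever its length changes.

\begin{lemma}\label{invariants}
The following hold at all times.
\begin{itemize}
\item[(A)] Property (i) holds, and $|f_e|\le2M^3$.
\item[(B)] We have $\|\partial f-\lambda b\|_1\le M^{-17}$ and $\lambda\|b\|_1\le M^5$. The number of epochs and the total number of nonzero entries of their vectors $\hat b$ are $O(M\log M)$.
\item[(C)] We have $|l_e-\ell(f_e)|\le\nu\ell(f_e)$, also along each segment on which $f$ moves.
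\item[(D)] We have $P+Q\le M^{1+o(1)}$ and $\Phi(f)\le M^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction over the actions of the procedure, assuming the statements at all earlier times.

{\it Statement (B).} Every epoch has $\hat b\ne0$ at its start. A class contributes to $\hat b$ only if $M^{-20}\le\lambda_0|b_v|\le M^5$, so it does so in $O(\log M)$ epochs. At most $M$ classes ever exist. This proves the counts, and shows that there are at most $M^{10}$ ticks.

The increase of $\lambda$ before an epoch and the rounding each add at most $M^{-19}$ to $\|\partial f-\lambda b\|_1$. Contractions add nothing. This proves the first inequality. The second follows from $\|\partial f\|_1=O(M^4)$.

{\it Statement (C).} Lemma \ref{router} gives $\|h_j\|\le\Gamma(M^5+\sum_{i<j}\|h_i\|)+1$. Hence $\sum_j\|h_j\|\le M^6$. So the inputs of the routers are admissible, and the move in part 3 has length at most $1/M\le\eta$.

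If $e$ is not due, then $l_e|a_e-a_e^0|\le3\eta$ in each structure. The contribution of router $j$ to $f_e-\bar f_e$ is zero if it has not been called since the last refresh. Otherwise it lies between the values of $a_e-a^0_e$ before and after the latest call. For $j<d$, an arc made due by that call is refreshed before $f$ moves. For router $d$ and for the solver, one further move of length at most $\eta$ may come first. Therefore $l_e|f_e-\bar f_e|\le4(d+2)\eta=\nu$. Since $1/\ell$ is $1$-Lipschitz, (C) follows.

{\it Statement (D).} By (C) and (\ref{change}), $f$ is central at the end of part 1. Also, each circulation added in part 1 changes $\Phi$ by at most
$$-\frac{\kappa\eta}{2\gamma}+2\nu\eta=-\frac{\kappa\eta}{4\gamma}.$$
By (\ref{fwd}) and (C), a move $\Delta$ in part 3 raises $\Phi$ by at most $(2\kappa+4\nu)\|\Delta\|+2M^{-19}$. Contractions only remove nonnegative terms. With $\Phi_0=M\vphi(0)+1=O(M\log M)$, we obtain
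\begin{equation}\label{descent}
0\le\Phi(f)\le\Phi_0+3\kappa P-\frac{\kappa}{4\gamma}Q.
\end{equation}

Put $Z=\Phi_0+2\kappa(P+Q)$ and fix $j$. Let $(f,\lambda)$ be the state after part 1 of a $j$-tick. Let $(f',\lambda')$ be the corresponding state at the preceding $j$-tick, or $(0,0)$ if there is none. Then $\delta=\lambda-\lambda'\ge\tau_j\lambda_0/2$, even if the two ticks lie in different epochs. So throughout part 2,
$$\tau_j\|\hat b\|_*\le2\tau_j\lambda_0\|x\|_f+M^{-19}\le4\delta\|x\|_f+M^{-19}.$$
Apply (\ref{bwd}) with $\Delta=f-f'$ and $\e=2M^{-17}$ in the current working graph. Restricting $f'$ to this graph only lowers $\Phi(f')$. By (C), the total variation of all the numbers $\vphi(f_e)$ so far is at most $2(P+Q)$. When we sum over the $j$-ticks, the values of $\Phi$ telescope, and we get
$$\sum_{j\text{-ticks}}\tau_j\|\hat b\|_*\le8Z.$$

We have $\|\xi_j\|_*\le\|\hat b\|_*+\sum_{i<j}\|h_i\|$, and each version of $h_i$ is in use during $\tau_i/\tau_j$ of the $j$-ticks. So Lemma \ref{router} gives
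$$P_j\le\Gamma\Bigl(9Z+\sum_{i<j}P_i\Bigr).$$
By induction on $j$, $P\le LZ$. Now (\ref{descent}) yields
$$Z\le9\gamma\Phi_0+26\gamma\kappa P\le9\gamma\Phi_0+Z/2.$$
Thus $Z\le18\gamma\Phi_0$. As $P+Q\le Z/\kappa$ and $\Phi(f)\le2Z$, this proves (D).

{\it Statement (A).} From (D) we get $f_e\ge-2M^2$. After the contractions in part 1 we have $f_e\le(1+\nu)M^3$. Only one move, of length at most $\eta$, is made before contractions are considered again. So $f_e\le2M^3$.

Let $U$ be good. During an epoch $\lambda F\le2$. By (\ref{change}) and (B),
$$\Phi_U(f)\le\Phi(f)+\lambda F/2+1\le M^2+2.$$
An arc about to be contracted has $f_e\ge M^3/2$, so it does not enter $U$. No arc leaves $U$. Hence the contraction preserves (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
By Lemma \ref{invariants} the procedure stops, and (i) holds. At that time either $b=0$ on the working graph, or $\|b\|_1\le M^5/\lambda\le M^5F$. This is (ii). It remains to count operations.

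A due arc has moved by a length of at least $\eta$ in one of the structures since its last refresh. So there are at most $(P+Q)/\eta+O(M\log M)=M^{1+o(1)}$ refreshes. Due arcs are found by watching the changes of the vectors $\bar a$.

The flow $f$ is never written out. The difference $f_e-\bar f_e$ is the sum of $a_e-a_e^0$ over the structures, less the parts of the latest router outputs that are still to be added at $e$. It can be read at cost $M^{o(1)}$. The vectors $\hat b$ are formed using a heap ordered by $|b_v|$, with $O(\log M)$ comparisons for each rounding.

For $j\ge1$, the vector $\xi_j$ vanishes right after $h_{j-1}$ is renewed. Until the next such renewal, it gains nonzero entries only through refreshes, at most two from each. We can therefore keep it explicitly. In this period there are $K$ of the $j$-ticks. So a refresh accounts for at most $dK$ router calls, and for two input entries in each. By Lemma \ref{router}, (B) and (D), all calls together cost $M^{1+o(1)}$.

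A tick needs attention only if it begins an epoch, calls a router, or follows a tick with a refresh. At any other tick the stored data are unchanged, the last certificate remains valid, and the move in part 3 is implicit. We skip these ticks by means of a priority queue. Finally, part 1 adds $Q/\eta=M^{1+o(1)}$ circulations.
\end{proof}

With $F=0$, the maximizers of $b$ are exactly the closed sets that contain $S$, avoid $T$ and split no class, since all such sets have weight $b(S)$. The smallest and the largest are found by graph search.

We remark that this also finds a minimum $s$--$t$ cut with real capacities in almost linear time. Replace an arc $u\to v$ of capacity $\alpha$ by a node of weight $\alpha$ with arcs to $u$ and $v$, and subtract $\alpha$ from the weight of $u$. Give the source a large positive weight and the sink a large negative one.

\section*{The algorithm}

As in \cite{Aas}, there are two steps. Step I finds the regression $z$, and step II divides each level set into blocks.

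For step II, apply Proposition \ref{core} to each level set $\{z=\theta\}$, with $b^\theta$ and $F=0$. The empty set and the whole level set are maximizers, so $S$ and $T$ are empty. By Lemma \ref{translate}, the blocks are the strong components obtained after shrinking the classes. This costs $E^{1+o(1)}$ in all.

We describe step I for a general regression problem. A {\it piece} is such a problem together with an open interval $(\alpha,\beta)$ known to contain all values of its regression. Write $\delta=\beta-\alpha$ and $W=\sum w_v$. There are two operations, each costing one use of Proposition \ref{core}.
\begin{itemize}
\item To {\it cut} at $\theta$ is to find the sets $\{z<\theta\}$, $\{z=\theta\}$ and $\{z>\theta\}$. The middle one is finished. The other two become pieces, with the interval divided at $\theta$.
\item To {\it clean} is to apply the proposition with $b^\alpha$ and $F=W\delta$. By (\ref{level}), all upper level sets of $z$ are good, including the two trivial ones. So $S$ and $T$ are empty, and $z$ is constant on classes. Merge each class into one node, adding the weights and taking the weighted mean of the values.
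\end{itemize}
By (\ref{kkt}), neither operation changes the regression.

Consider a piece with $p$ nodes, where $p$ is large, and an integer $1\le k\le p$. A piece derived from it is {\it big} if it has more than $p-k/4$ nodes. There is at most one big piece at a time. A {\it stage} operates on the big piece until there is none.

In a big piece, fewer than $k/2$ of the $p$ starting nodes have been cut off or merged. With $O(\log p)$ cuts, chosen by binary search, we can remove any $O(p)$ given numbers from its interval. We discard parallel arcs, so that after cleaning
\begin{equation}\label{clean}
|b_v^\alpha|\le p^{11}W\delta\qquad\text{for all }v.
\end{equation}

Let $w_*$ be the $k$th largest weight at the start of the stage. A {\it zoom} is a sequence of cuts followed by a cleaning, after which either no piece is big, or the big piece satisfies
\begin{equation}\label{zoom}
W'\delta'\le p^{-13}w_*\delta.
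\end{equation}
Here primes denote the values after the zoom. Bisecting the interval $O(\log(pW/w_*))$ times and then cleaning is always a zoom. The next lemma gives one whose cost does not depend on the weights.

\begin{lemma}\label{fastzoom}
If $k\le p/3$, a zoom can be made with $O(\log p)$ cuts, one cleaning, one transitive closure, and the solution of one regression problem on at most $3k$ nodes.
\end{lemma}
\begin{proof}
Fewer than $5k/4$ nodes of the big piece have weight above $w_*$. Among the other nodes, choose $k$ with the largest $|b^\alpha_v|$, and let $G$ be the least of these $k$ numbers. Let $X$ consist of the nodes of weight above $w_*$ and the chosen nodes. Compute $\tilde z$ as in Lemma \ref{ignore}. For $v\in X$ we get
$$w_v|z_v-\tilde z_v|\le H:=p(G+w_*\delta).$$

Remove the numbers $\tilde z_v\pm2H/w_v$ from the interval. Now the weight of any remaining node, times the new width, is at most $4H$. For nodes outside $X$ this holds because $w_v\le w_*$. After $O(\log p)$ bisections,
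$$W'\delta'\le p^{-13}(G+w_*\delta)/3.$$
Then clean. If $G\le2w_*\delta$, we have (\ref{zoom}). Otherwise each chosen node has $|b^{\alpha'}_v|\ge G-w_*\delta>G/2$, which violates (\ref{clean}). All $k$ of them have then been cut off or merged. The piece has lost at least $k/2$ nodes and is no longer big.
\end{proof}

\begin{proposition}\label{stage}
A stage can be completed with $O(\log p)$ zooms and $O(\log^2p)$ further cuts.
\end{proposition}
\begin{proof}
First cut at a median of the values $y_v$ of the $k$ heaviest nodes. By shifting the values, and reversing signs and arcs if necessary, we may assume that this median is $0$ and that the big piece has $\alpha\ge0$. At least $k/2$ starting nodes have $w_v\ge w_*$ and $y_v\le0$. So the big piece always retains one of them, unmerged.

Let $|v|$ be the number of starting nodes merged into $v$, and put
$$t_v=\frac{p\,|b_v^0|}{|v|\,w_*}.$$
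Call $v$ {\it small} if $t_v\le\alpha$, and {\it large} otherwise. Small nodes stay small, and a union of small nodes is small. The sum of $|b^0_v|$ over the small nodes is at most $w_*\alpha$. On the other hand, $\sum_vb^0_v=\sum_vw_vz_v>w_*\alpha$. So the big piece always has a large node.

Now repeat the following: remove all the numbers $t_v$ from the interval, and zoom. Consider a repetition which leaves a big piece, with unprimed values taken just before its zoom. The retained node has $|b_v^{\alpha'}|\ge w_*\alpha'$. So (\ref{clean}) and (\ref{zoom}) give
\begin{equation}\label{near}
\alpha\le\alpha'\le\delta/p^2.
\end{equation}

Suppose that the next repetition also leaves a big piece. Then (\ref{near}), applied to that repetition, shows that $\alpha'\le\delta'$. Hence every node $v$ present after our zoom satisfies
$$|b_v^0|\le|b^{\alpha'}_v|+W'\alpha'\le(p^{11}+1)W'\delta'\le2w_*\beta/p^2.$$
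Just before the zoom, each large node had $t_v\ge\beta$, and so $|b_v^0|\ge w_*\beta/p$. By (\ref{near}), the small nodes together contributed at most $w_*\beta/p^2$. Therefore no node present after the zoom contains exactly one of the large nodes. The number of large nodes has at least halved.

This applies to every repetition except the last two. So there are at most $\log_2p+2$ repetitions.
\end{proof}

\begin{proof}[Proof of the Theorem]
By Lemmas \ref{aas} and \ref{translate}, $B=C$ if and only if $z=\frac12$ everywhere. One cut decides this, and step II then gives the decomposition. It remains to bound the cost of step I in general.

(a) Cut every piece at the weighted mean of its values $y_v$. By (\ref{kkt}) this is also the weighted mean of $z$. So the piece is either finished or properly divided. After $\sigma$ rounds everything is finished, and each round costs $E^{1+o(1)}$. We also use this method for pieces of bounded size in (b) and (c).

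(b) Multiplying $r$ by a constant does not affect the decomposition. So we may assume that all weights are within a factor $\rho$ of each other. Use stages with $k=p$, and zoom by bisection. We always have $W/w_*\le(m+n)\rho$. A stage leaves pieces with at most $3p/4$ nodes, so stages are nested to depth $O(\log(m+n))$. Pieces at the same depth share no arcs. The bound follows from Propositions \ref{core} and \ref{stage}.

(c) Use stages with $k=\lceil p/\log^2p\rceil$, and zoom by Lemma \ref{fastzoom}, solving the smaller problem recursively. Fix $\omega'>\omega$. We show by induction that the cost for $p$ nodes is at most $Dp^{\omega'}$, for a constant $D$.

A stage leaves pieces of sizes $p_i\le p-k/4$ with $\sum p_i\le p$. Together they cost at most $(1-k/(4p))Dp^{\omega'}$. Since $\omega\ge2$, the stage itself costs at most
$$p^{\omega+o(1)}+O(\log p)\,D(3k)^{\omega'}\le p^{\omega+o(1)}+O(\log p)\,(k/p)^2Dp^{\omega'}.$$
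This is $o(k/p)\,Dp^{\omega'}$, which completes the induction for large $p$.
\end{proof}

\section*{Future work}

For very sparse matrices in which both $\sigma$ and $\log\rho$ are of the order of $m+n$, the theorem does not improve on \cite{GGT}. We do not know whether $E^{1+o(1)}$ operations always suffice for the whole decomposition. By Proposition \ref{core}, it would be enough to find, at that cost, a threshold that leaves at most a fixed fraction of the nodes on either side.

The factors hidden in $E^{o(1)}$ are very large, and we make no claim of practical speed. It would be useful to have a simple proof of Proposition \ref{core} for dense graphs that avoids Lemma \ref{solver}.

\end{document}
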